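\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}

\title{A Short Proof that Multiple Server SRPT\\ with Speed Scaling is Competitive}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much machinery is needed to show that shortest remaining processing time (SRPT) scheduling on $m$ identical servers, with total power equal to the number of unfinished jobs, is constant competitive for flow time plus energy? Vaze and Nair proved this, with preemption and migration allowed, for differentiable, strictly increasing, strictly convex power functions $P$ with $P(0)=0$ and $P(xy)\le P(x)P(y)$. Their proof uses a speed augmentation theorem, an auxiliary offline schedule, and a matching between the jobs in service in two schedules. We give a short, self-contained proof under the same assumptions that uses none of these. It rests on one lemma about SRPT and one scalar inequality. The resulting ratios, $2$ for $m=1$ and $4P(4/3)$ for every $m$, imply their bound. For $P(s)=s^\alpha$ with $\alpha>1$, the same proof gives $\max\{4,2\alpha\}$, where their bound is $4(2-1/m)^\alpha$.
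\end{abstract}

\section{Introduction}

A server that runs at speed $s$ draws power $P(s)$, where $P$ is increasing and convex. Its scheduler must therefore weigh the time that jobs spend in the system against the energy used to serve them. The usual objective adds the two, and is called \emph{flow time plus energy}.

For $m$ identical servers and jobs that arrive online, a natural rule is to serve the $m$ jobs with the least remaining work, and to draw as many units of power as there are unfinished jobs. The main theorem of Vaze and Nair~\cite{VN} bounds the competitive ratio of this rule by a constant that depends only on $P$, provided that $P$ is convex and submultiplicative (Assumptions~\ref{ass:convex} and~\ref{ass:mult} below). This paper gives a simpler proof of that theorem, with a smaller constant.

\subsection{Prior Work}

\subsubsection{Single Server}
At a fixed speed, SRPT minimizes the number of unfinished jobs at every instant \cite{Schrage,Smith}. A standard proof compares partial sums of the sorted remaining job sizes in two schedules; see \cite{GKLSY} for a recent use of such invariants. With speed scaling, Bansal, Chan and Pruhs~\cite{BCP} obtained the ratio $3+\epsilon$ for general power functions. Andrew, Wierman and Tang~\cite{AWT} refined their potential function argument and showed that the rule above is $2$-competitive; see also \cite{ALW}.

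\subsubsection{Multiple Servers}
On several servers of fixed speed, SRPT is not constant competitive for flow time \cite{LR}. It matches the unit-speed optimum when given speed $2-1/m$ \cite{PSTW}, and comes within a factor $O(1/\epsilon)$ of it when given speed $1+\epsilon$ \cite{FM}. For flow time plus energy with $P(s)=s^\alpha$, other algorithms achieve the ratios $O(\alpha)$ \cite{GKP} and $O(\alpha/\log\alpha)$ \cite{DH}, even on non-identical servers.

The closest work is \cite{VN}, and we know of no other proof of its main theorem. (An extension to precedence constraints \cite{VN2} builds on it.) That proof first applies the fixed-speed theorem of \cite{PSTW} to variable speeds, in order to replace the optimum by an offline schedule that follows SRPT. This costs a factor $P(2-1/m)$. It then differentiates a two-part potential that extends the one in \cite{BCP}. The drift is bounded by matching the jobs in service in the two schedules, with one matching when all servers are busy, another when some are idle, and a further argument for ties. A separate analysis in \cite{VN} gives the ratio $3+2/(2-\alpha)$ for $P(s)=s^\alpha$ with $1<\alpha<2$.

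\subsection{Our Contributions}

\begin{itemize}
\item Under the assumptions of \cite{VN}, we prove the ratio $4P(4/3)$ for every $m$, and recover the known ratio $2$ for $m=1$. Together these imply the main theorem of \cite{VN} with its stated constant (Theorem~\ref{thm:main}).

\item The proof compares the algorithm directly with an arbitrary schedule. It needs no matching and no separate treatment of ties. It invokes no earlier scheduling result, not even the optimality of SRPT on one server. Its main step is to define an integer \emph{lag}, the number of jobs by which the algorithm is behind, and to compare the work that the two schedules do while the lag is large (Lemma~\ref{lem:work}).

\item For $P(s)=s^\alpha$ with $\alpha>1$, changing one inequality gives the ratio $\max\{4,2\alpha\}$ (Theorem~\ref{thm:power}). For $m\ge2$, this makes the bound for SRPT linear in $\alpha$ instead of exponential. It also implies the bound $3+2/(2-\alpha)$ for $1<\alpha<2$.
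\end{itemize}

Several ingredients are borrowed. The lag measures how far the classical partial-sum invariant is from holding. Analyses of multi-server SRPT such as \cite{LR,GSH} also use the fact that the shortest jobs are either fewer than $m$ or occupy every server. For $m=1$, our weights and the use of a tangent to $P$ come from \cite{BCP,AWT}. For general $m$, we bound the contribution of the optimum separately from that of the algorithm, as \cite{VN} does for $\alpha<2$, and the term $\Delta(m)S$ in \eqref{eq:alg} plays the role of their second potential. Inequalities of the form \eqref{eq:scalar} are standard in the study of selfish routing \cite{Rough,CSS}.

\section{System Model}

We use the model of \cite{VN}. There are $J$ jobs, and job $j$ becomes known at its arrival time $a_j$, together with its size $w_j>0$. Each of $m$ servers processes work at a speed $s\ge0$ that may vary (measurably) with time, and draws power $P(s)$. Idle servers have speed $0$. Preemption and migration are free, but no job may use two servers at once. The cost of a schedule is the time integral of the number of unfinished jobs (the flow time), plus the time integral of the total power (the energy). An online algorithm is \emph{$c$-competitive} if, on every input, its cost is at most $c$ times that of any feasible schedule.

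Fix an input, and let $\opt$ be any feasible schedule of finite cost; we never use its optimality. At time $t$, let $n(t)$ and $n_o(t)$ be the numbers of released, unfinished jobs under the algorithm and under $\opt$. Let $S(t)$ and $\tilde S(t)$ be their respective total speeds. Let $O(t)$ be the set of busy servers of $\opt$, with speeds $\tilde s_r(t)$, so that
\[
 \tilde S=\sum_{r\in O}\tilde s_r,\qquad |O|\le\min\{m,n_o\}.
\]
We usually omit the argument $t$, and all integrals are over time. Put
\[
 F=\int n,\qquad F_o=\int n_o,\qquad E_o=\int\sum_{r\in O}P(\tilde s_r).
\]
The cost of $\opt$ is $F_o+E_o$.

\section{Worst Case Competitive Ratio: Upper Bounds}

\subsection{SRPT Algorithm}

For integers $k\ge1$, write
\[
 u_k=P^{-1}(k/m).
\]
The algorithm serves the $\min\{n,m\}$ jobs of least remaining size, breaking ties arbitrarily. Each runs at speed
\begin{equation}\label{eq:speed}
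 u_{\max\{n,m\}}=
 \begin{cases}
  P^{-1}(n/m), & n\ge m,\\
  P^{-1}(1), & n<m.
 \end{cases}
\end{equation}
The jobs in service change only at arrivals and completions. The total power is always $n$, so the cost of the algorithm is $2F$, which is finite. The assumptions on $P$ are those of \cite{VN}.

\begin{assumption}\label{ass:convex}
$P:\R_+\to\R_+$ is differentiable, strictly increasing and strictly convex, and $P(0)=0$.
\end{assumption}

\begin{assumption}\label{ass:mult}
$P(xy)\le P(x)P(y)$ whenever $x,y>0$.
\end{assumption}

The first assumption makes $P(s)/s$ nondecreasing. The second, at $x=y=1$, gives $P(1)\ge1$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:convex} and~\ref{ass:mult}, SRPT with the speeds \eqref{eq:speed} is $2$-competitive for $m=1$, and $4P(4/3)$-competitive for every $m$. In particular, it is $c$-competitive for the constant of \cite[Theorem~1]{VN},
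\[
 c=P(2-1/m)\left(2+\frac{2}{P^{-1}(1)}\max\{1,P(\bar s)\}\right),
\]
where $\bar s=\inf\{s>0:P(s)>s\}$.
\end{theorem}

The last assertion follows from the first two. Indeed, $P^{-1}(1)\le1$ gives $c\ge4P(2-1/m)$, which is at least $4$ for $m=1$ and at least $4P(3/2)$ for $m\ge2$.

\begin{theorem}\label{thm:power}
If $P(s)=s^\alpha$ with $\alpha>1$, then SRPT with the speeds \eqref{eq:speed} is $\max\{4,2\alpha\}$-competitive for every $m$.
\end{theorem}

\subsection{Analysis}

For $i\ge0$, let $X_i(t)$ be the remaining work of the algorithm after its $i$ longest unfinished jobs are set aside. Thus $X_i=0$ exactly when $i\ge n$. Define $Y_i(t)$ in the same way for $\opt$. For integers $k\ge0$, let
\begin{equation}\label{eq:phi}
 \Phi_k=\max_{i\ge0}\,(X_{k+i}-Y_i),\qquad
 h=\min\{k\ge0:\Phi_k=0\}.
\end{equation}
We call $h(t)$ the \emph{lag}. It is the number of long jobs that the algorithm would have to discard for each of its partial sums to be at most the corresponding one of $\opt$.

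The terms with $i\ge J$ in \eqref{eq:phi} vanish, so $\Phi_k\ge0$. Also $\Phi_k$ is nonincreasing in $k$, so $\Phi_k>0$ exactly when $h>k$. Finally, $\Phi_n=0$, and $\Phi_h=0$ gives $X_{h+n_o}\le Y_{n_o}=0$. Hence
\begin{equation}\label{eq:lag}
 n-n_o\le h\le n,\qquad\text{and so}\qquad F\le F_o+\int h.
\end{equation}

It remains to bound $\int h$. We use two lemmas, proved in Appendices~\ref{app:work} and~\ref{app:scalar}. The first expresses a simple fact: $\opt$ can raise $\Phi_k$ no faster than it works, while SRPT lowers $\Phi_k$ at its full speed whenever $h\ge k+m$.

\begin{lemma}\label{lem:work}
For every nondecreasing $\Delta:\Z\to\R_+$ with $\Delta(k)=0$ for $k\le0$,
\[
 \int\Delta(h-m+1)\,S\le\int\Delta(h)\,\tilde S.
\]
\end{lemma}

\begin{lemma}\label{lem:scalar}
Under Assumptions~\ref{ass:convex} and~\ref{ass:mult}, the number $\theta=1-1/P(4/3)$ lies in $(0,1)$, and for all $u>0$ and $v\ge0$,
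\begin{equation}\label{eq:scalar}
 \frac{P(u)}{u}\,v\le P(v)+\theta P(u).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each bound comes from one choice of the weights $\Delta(k)$, $k\ge1$, in Lemma~\ref{lem:work}.

\smallskip
\noindent\textbf{The bound for $m=1$.} Take $\Delta(k)=P'(u_k)$. If $h\ge1$, then $S=u_n\ge u_h$, and convexity gives
\[
 \Delta(h)(\tilde S-S)\le P'(u_h)(\tilde S-u_h)\le P(\tilde S)-h.
\]
The outer inequality also holds if $h=0$. By Lemma~\ref{lem:work}, its left side has a nonnegative integral. Hence $\int h\le E_o$, and \eqref{eq:lag} gives $2F\le2(F_o+E_o)$.

\smallskip
\noindent\textbf{The bound for every $m$.} Take $\Delta(k)=P(u_k)/u_k=k/(mu_k)$. At all times,
\begin{equation}\label{eq:alg}
 h\le\Delta(m)\,S+\Delta(h-m+1)\,S.
\end{equation}
Indeed, the first term is $S/u_m\ge\min\{n,m\}$, which suffices if $h<m$. If $h\ge m$, then $S=mu_n\ge mu_{h-m+1}$, so the two terms are at least $m$ and $h-m+1$.

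Both schedules finish all jobs, so $\int S=\int\tilde S$. Integrating \eqref{eq:alg} and applying Lemma~\ref{lem:work} therefore gives
\[
 \int h\le\int\Delta(m)\,\tilde S+\int\Delta(h)\,\tilde S.
\]
Now sum \eqref{eq:scalar}, with $u=u_k$ and $v=\tilde s_r$, over $r\in O$:
\[
 \Delta(k)\,\tilde S\le\sum_{r\in O}P(\tilde s_r)+\theta\,|O|\,\frac km .
\]
This is also true for $k=0$. Use it once with $k=m$ and $|O|\le n_o$, and once with $k=h$ and $|O|\le m$, to obtain
\[
 \int h\le2E_o+\theta F_o+\theta\int h.
\]
Since $\int h\le F<\infty$, we may solve for $\int h$. Then \eqref{eq:lag} yields
\begin{equation}\label{eq:final}
 F\le\frac{F_o+2E_o}{1-\theta}.
\end{equation}
Hence $2F\le4P(4/3)(F_o+E_o)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
In the argument above, replace \eqref{eq:scalar} by Young's inequality,
\[
 u^{\alpha-1}v\le v^\alpha/\alpha+(1-1/\alpha)u^\alpha .
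\]
Then \eqref{eq:final} holds with $\theta=1-1/\alpha$ and with $E_o/\alpha$ in place of $E_o$. That is, $2F\le2\alpha F_o+4E_o$.
\end{proof}

\section{Concluding Remarks}

The proof separates scheduling from speed scaling. The SRPT order is used only in Lemma~\ref{lem:work}, whose proof does not involve $P$. The power function enters afterwards, through the choice of weights. We do not claim that the ratios for $m\ge2$ are tight. In particular, we leave open the exact growth in $\alpha$ of the competitive ratio of this algorithm when $P(s)=s^\alpha$.

\appendices

\section{Proof of Lemma~\ref{lem:work}}\label{app:work}

Fix $k\ge0$. We follow $\Phi_k$ over time.

\emph{Arrivals.} Treat simultaneous arrivals one at a time. A new job of size $w$ is either counted or set aside. It therefore changes $X_i$ to $\min\{X_i+w,X_{i-1}\}$ and $Y_i$ to $\min\{Y_i+w,Y_{i-1}\}$, where $X_{-1}=Y_{-1}=\infty$. The inequalities $X_{k+i}\le Y_i+\Phi_k$, $i\ge0$, thus remain true with the old value of $\Phi_k$. So $\Phi_k$ does not jump up.

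\emph{Between arrivals.} Each $X_i$ or $Y_i$ is the minimum, over the ways to set aside at most $i$ released jobs, of the work left in the other released jobs. Hence $X_i$, $Y_i$ and $\Phi_k$ are absolutely continuous between arrivals, with $X_i'\le0$ and $Y_i'\ge-\tilde S$ almost everywhere. Consider a time at which all these derivatives exist and obey these bounds, and at which no job arrives or completes. We claim that
\begin{equation}\label{eq:drift}
 \Phi_k'\le\tilde S\,\ind{h>k}-S\,\ind{h-m+1>k}.
\end{equation}

If $h\le k$, then $\Phi_k$ is at its minimum value $0$, so $\Phi_k'=0$. Otherwise, fix an index $i$ that attains the maximum in \eqref{eq:phi} at this time. The nonnegative function $\Phi_k-(X_{k+i}-Y_i)$ vanishes at this time, so its derivative is zero, and
\[
 \Phi_k'=X_{k+i}'-Y_i'\le X_{k+i}'+\tilde S.
\]
Since $X_{k+i}'\le0$, it remains to show that $X_{k+i}'=-S$ when $h>k+m-1$.

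In that case $\Phi_{k+m-1}>0$, so $X_{k+l+m-1}>Y_l\ge0$ for some $l\ge0$. Therefore
\[
 X_{k+i}\ge\Phi_k\ge X_{k+l}-Y_l>X_{k+l}-X_{k+l+m-1}.
\]
The right side is the remaining work of some $m-1$ unfinished jobs of the algorithm. The left side is that of its $n-k-i$ shortest jobs. Hence $n-k-i\ge m$. The $k+i$ longest jobs can thus be chosen among the $n-m$ waiting jobs, whose sizes are locally constant. So $X_{k+i}'=-S$, which proves \eqref{eq:drift}.

\emph{Integration.} The function $\Phi_k$ starts and ends at $0$ and has no upward jumps, so $\int\Phi_k'\ge0$. By \eqref{eq:drift},
\[
 \int S\,\ind{h-m+1>k}\le\int\tilde S\,\ind{h>k}.
\]
Multiplying by $\Delta(k+1)-\Delta(k)\ge0$ and summing over $0\le k<J$ proves the lemma. \hfill$\square$

\section{Proof of Lemma~\ref{lem:scalar}}\label{app:scalar}

Let $z=1/P(4/3)=1-\theta$. Since $P(4/3)\ge\frac43P(1)\ge\frac43$, we have $0<z\le3/4$. Inequality \eqref{eq:scalar} is clear for $v=0$, and it holds for $v\ge u$ because $P(s)/s$ is nondecreasing.

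Otherwise, choose an integer $j\ge0$ with $(3/4)^{j+1}\le v/u\le(3/4)^j$. Applying Assumption~\ref{ass:mult} $j+1$ times gives $P(v)\ge z^{j+1}P(u)$. Moreover,
\[
 z-z^{j+1}=z(1-z)\sum_{i=0}^{j-1}z^i
 \le\frac14\sum_{i=0}^{j-1}\Bigl(\frac34\Bigr)^i
 =1-\Bigl(\frac34\Bigr)^j .
\]
Hence $v/u\le(3/4)^j\le z^{j+1}+1-z\le P(v)/P(u)+\theta$, which is \eqref{eq:scalar}. \hfill$\square$

\end{document}
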